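\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\mucr}{\mu_{\mathrm{cr}}}
\setlist[enumerate]{label=(\alph*)}

\title{The sharp regularization threshold for Levenberg--Marquardt methods
under H\"older metric subregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

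\begin{abstract}
We determine how much regularization the Levenberg--Marquardt (LM) iteration needs to converge
locally at every zero of every real analytic mapping $F$. With full steps and no descent test, it
suffices that the LM parameter $\mu_k$ be bounded and at least a positive multiple of
$\min\{\|F\|,\|\nabla F\,F\|^2/\|F\|^2\}$. The zero may be singular and nonisolated, the order of
H\"older metric subregularity is arbitrary, and LSQR may be stopped after any number of inner steps.
No larger power of this quantity suffices: there are polynomial systems in three unknowns,
subregular of order $1/2$, on which the iteration then oscillates forever from an open set of
starting points adherent to a zero. Thus $\mu_k=\|F(x_k)\|^\eta$ is always locally convergent if and
only if $\eta\le1$, and $\mu_k=\|\nabla F(x_k)F(x_k)\|^\eta$ if and only if $\eta\le2/3$. The
convergence proof uses a potential for which $F$ satisfies a logarithmic form of Euler's identity.
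It also gives a parameter rule that converges linearly from a full neighborhood of every isolated
zero of corank one, whatever the order of subregularity.

\medskip\noindent
\textbf{Keywords} Nonlinear equations, Levenberg--Marquardt method, Singular solutions, H\"older
metric subregularity, LSQR, Lipschitz stratification.

\noindent\textbf{Mathematics Subject Classification} 65H10, 65K05, 90C30, 32B20.
\end{abstract}

\section{Introduction}

Our subject is the system of nonlinear equations
\begin{equation}\label{eq:sys}
F(x)=0,
\end{equation}
for a smooth mapping $F:\R^m\to\R^n$ with zero set $\Omega\neq\emptyset$. We write
$J(x):=\nabla F(x)^T\in\R^{n\times m}$ and $\psi:=\frac12\|F\|^2$, so that $\nabla\psi=J^TF$. Given
$x_k$ and a parameter $\mu_k>0$, the Levenberg--Marquardt (LM) method minimizes
\[
\phi_k(d):=\|F(x_k)+J(x_k)d\|^2+\mu_k\|d\|^2,
\]
that is, it solves, exactly or approximately,
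\begin{equation}\label{eq:LM}
\big(J(x_k)^TJ(x_k)+\mu_kI\big)d_k=-\nabla\psi(x_k),
\end{equation}
and it sets $x_{k+1}:=x_k+d_k$. The classical parameters are $\|F(x_k)\|^2$ (Yamashita and Fukushima
\cite{YF}), $\|\nabla\psi(x_k)\|$ (Fischer \cite{Fis}), and $\|F(x_k)\|$ (Fan and Yuan \cite{FY}).
They belong to the family
\begin{equation}\label{eq:muk}
\mu_k=\xi_k\|F(x_k)\|^\eta+\omega_k\|\nabla\psi(x_k)\|^\eta,\qquad
\xi_k\in[\xi_{\min},\xi_{\max}],\quad\omega_k\in[\omega_{\min},\omega_{\max}],
\end{equation}
of Ahookhosh et al.\ \cite{AAFV}, in which $\eta>0$ and the coefficients are nonnegative.

The local theory is based on error bounds. The mapping $F$ is \emph{H\"older metrically subregular}
of order $\delta\in(0,1]$ at $x^*\in\Omega$ if, for some $\beta>0$,
\begin{equation}\label{eq:hms}
\beta\dist(x,\Omega)\le\|F(x)\|^\delta\qquad\text{for all $x$ near $x^*$}.
\end{equation}
When $\delta=1$, all three classical parameters give quadratic convergence. Superlinear convergence
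for $\delta$ close to $1$ was proved in \cite{AAFV} for exact solves, and by Symoens, Rahimi, and
Ahookhosh \cite{SRA} for their inexact method ILLM. These results require $\delta>\frac12$. However,
if $J$ is Lipschitz and $x^*$ is an isolated zero with $\ker J(x^*)\ne\{0\}$, then
$\delta\le\frac12$ \cite[Proposition~1]{AAFV}.

For $\delta\le\frac12$, two kinds of results are available. First, if $\mu_k$ is so large that
$\psi$ decreases at each step, then the \L ojasiewicz gradient inequality gives local convergence.
In this way \cite[Theorem~2]{AAFV} treats analytic mappings for $\eta$ strictly below a bound that
is at most $1$ and may depend on the \L ojasiewicz exponent. Second, under regularity conditions on
higher derivatives, Newton and LM iterations converge linearly from starlike domains
\cite{Gri,IKS}. These domains need not be neighborhoods, and without such conditions Newton's method
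can behave chaotically \cite{GO}. Neither approach decides whether any of the three classical
methods converges locally at an arbitrary zero of a polynomial system.

We answer this question. The threshold is the computable quantity
\begin{equation}\label{eq:mucr}
\mucr(x):=\min\Big\{\|F(x)\|,\ \frac{\|\nabla\psi(x)\|^2}{\|F(x)\|^2}\Big\}.
\end{equation}

\subsection{Motivating nonlinear systems: singular zeros of analytic mappings}

The steady-state equations of biochemical reaction networks in \cite{AAFV,SRA} are real analytic.
They satisfy \eqref{eq:hms} with an unknown order, and their Jacobians are usually rank deficient at
the computed solutions. The best results in \cite{SRA} were obtained with full steps, $\eta=1.3$,
and geometrically decaying $\xi_k,\omega_k$, which is outside the range of the descent theory.

There is a simple reason to want a small parameter. For $F(x)=x^N$ with $N\ge3$, the choice
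$\mu_k=|F(x_k)|$ gives $|x_k|\asymp k^{-1/(N-2)}$, whereas $\mu_k=\mucr(x_k)$ gives
$x_{k+1}=(1-\frac1{2N})x_k$. In several variables, such long steps leave curved valleys and increase
$\psi$, and rejecting them can destroy the linear rate (Remark~\ref{rem:ratio}). A convergence
theory for small parameters must therefore do without descent.

\subsection{Contributions}

We prove three results.
\begin{description}
\item[(i) Local convergence at every zero.]
Let $F$ be analytic, or subanalytic with a Lipschitz Jacobian. The LM iteration converges locally at
every zero if $c\,\mucr(x_k)\le\mu_k\le\mu_{\max}$ for some $c>0$, however early LSQR is stopped
(Theorem~\ref{thm:main}).

\item[(ii) Sharpness.]
For every $\varepsilon>0$, parameters of order $\mucr^{1+\varepsilon}$ or smaller fail on an open set
of starting points, for a polynomial system with $\delta=\frac12$ (Theorem~\ref{thm:sharp}). The
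exact range of exponents in \eqref{eq:muk} is $\eta\le1$ if $\xi_{\min}>0$, and $\eta\le\frac23$ if
$\xi_k\equiv0$ (Corollary~\ref{cor:eta}). So the Fan--Yuan method always converges locally, while
the Yamashita--Fukushima and Fischer methods do not.

\item[(iii) Linear convergence for every order $\delta$.]
A rule that changes only $\mu_k$ converges R-linearly from a full neighborhood of every isolated
zero of corank one, and of some zeros of higher corank (Theorem~\ref{thm:linear}).
\end{description}

Results (i) and (iii) rest on a structure theorem (Theorem~\ref{thm:pot}). Near every zero $x^*$
there is a potential $\Phi(x)\sim\frac12\|x-x^*\|^2\log(1/\|x-x^*\|)$, with supergradients $U(x)$,
such that
\[
J(x)U(x)=F(x)\log\frac1{\|F(x)\|}+O(\|F(x)\|).
\]
This refines the Bochnak--\L ojasiewicz inequality \cite{BL} to an approximate identity. It lets us
follow Hanke's argument \cite{Han1,Han2} that LM and truncated conjugate gradient steps decrease the
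error, but without his tangential cone condition. The construction uses Lipschitz stratifications
\cite{Mos,Par94}, which were applied to subgradient sequences in \cite{LS}; see also \cite{CS}.

Concerning (iii), alternating short and long steps is known to give nearly linear convergence of
gradient descent under quartic growth \cite{DDJ}. Superlinear rates at singular zeros are available
for methods that change the system, by deflation \cite{LVZ} or by homotopy \cite{KKZ}.

\subsection{Organization}

Section~\ref{sec:pre} collects the facts that we cite, and Section~\ref{sec:pot} constructs the
potential. Sections~\ref{sec:loc}, \ref{sec:sharp}, and \ref{sec:rate} prove (i), (ii), and (iii).
Section~\ref{sec:con} discusses the limits of the results.

\section{Preliminaries}\label{sec:pre}

Vector norms are Euclidean, matrix norms are spectral, and $\B(x,r)$ is a closed ball. The letters
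$c$ and $C$ denote positive constants that may change from line to line. On any Euclidean space, put
\[
\lambda(d):=\tfrac12\|d\|^2\log\frac1{\|d\|}+\tfrac14\|d\|^2,\qquad
\Lambda(d):=\nabla\lambda(d)=d\log\frac1{\|d\|},
\]
with $\lambda(0)=0$ and $\Lambda(0)=0$. We refer to \cite{BM} for subanalytic sets.

\begin{ass}\label{as:1}
The point $x^*$ belongs to $\Omega$. On an open neighborhood of $x^*$, the mapping $F$ is
subanalytic and differentiable, $\|J\|\le L_F$, and $J$ is Lipschitz with modulus $L\ge1$.
\end{ass}

This holds at every zero of a real analytic mapping. By the \L ojasiewicz inequality
\cite[Theorem~6.4]{BM}, it implies \eqref{eq:hms} for some $\delta$. We call an iteration
\emph{locally convergent} at $x^*$ if every sequence that it generates from a point sufficiently
close to $x^*$ terminates at, or converges to, a point of $\Omega$.

\begin{fact}[Lipschitz stratification \cite{Par88,Par94}; see also \cite{NV}]\label{f:strat}
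Let $X\subset\R^N$ be compact and subanalytic, and let finitely many compact subanalytic subsets of
$X$ be given, one of which is $\{0\}$. There are compact subanalytic sets
$\emptyset=X^{-1}\subseteq X^0\subseteq\dots\subseteq X^N=X$ and a constant $C$ with the following
properties.
\begin{enumerate}
\item Each $S^j:=X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional submanifold, and each
given subset is a union of connected components of the sets $S^j$.
\item For $x\in S^j$, let $T_x$ be the tangent space of $S^j$. Call $\zeta:X\to\R^N$
\emph{stratified} if $\zeta(x)\in T_x$ for all $x$. If $x\in S^j$, $j\ge1$, and $w\in T_x$, then
there is a stratified $\zeta$ with
\[
\zeta(x)=w,\qquad\Lip\zeta\le C\|w\|/h(x),\qquad\text{where }h(x):=\dist(x,X^{j-1}).
\]
\end{enumerate}
\end{fact}

Assertion (b) is the extension property of Lipschitz stratifications, applied to the field on
$X^{j-1}\cup\{x\}$ that equals $w$ at $x$ and vanishes elsewhere.

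\begin{fact}[\cite{Kur}]\label{f:qc}
A bounded subanalytic set is a finite disjoint union of quasiconvex sets. Here $Z$ is quasiconvex
if, for some $M$, any $x,z\in Z$ are joined by an arc in $Z$ of length at most $M\|x-z\|$.
\end{fact}

\begin{fact}[Uniformization and normal crossings {\cite[Theorem~0.1 and Section~4]{BM}}]\label{f:res}
Let $Z$ be a compact subanalytic set and $\mathcal G$ a finite set of linear functions. Then $Z$ is a
finite union of images $\pi([-1,1]^e)$, where each $\pi$ is analytic near its cube and, for each
$g\in\mathcal G$, the function $g\circ\pi$ is identically zero or is a monomial times a nowhere
vanishing analytic function.
\end{fact}

\section{A potential function at an arbitrary zero}\label{sec:pot}

The aim of this section is the following theorem. To simplify the notation, we translate $x^*$ to
the origin, here and in all later proofs.

\begin{theorem}[Logarithmic Euler identity]\label{thm:pot}
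Let Assumption~\ref{as:1} hold with $x^*=0$. There are $r,K>0$ and mappings $\Phi:\B(0,r)\to\R$ and
$U:\B(0,r)\to\R^m$ such that, whenever $x,x+d\in\B(0,r)$,
\begin{enumerate}
\item $|\Phi(x)-\lambda(x)|\le K\|x\|^2$ and $\|U(x)-\Lambda(x)\|\le K\|x\|$;
\item $\Phi(x+d)\le\Phi(x)+U(x)^Td+\lambda(d)+K\|d\|^2$;
\item $\|J(x)U(x)-\Lambda(F(x))\|\le K\|F(x)\|$.
\end{enumerate}
\end{theorem}

If $F$ is a monomial, one can take $\Phi(x)=\sum_i\lambda(x_i)$ and $U=\nabla\Phi$. In general,
Fact~\ref{f:res} provides suitable vectors at finitely many points at a time. The task is to select
them so that they are supergradients of a single function. We start with a property of $\lambda$.

\begin{lemma}\label{lem:lam}
The function $E(a,d):=\lambda(a+d)-\lambda(a)-\Lambda(a)^Td-\lambda(d)$ satisfies
$E(a,d)\le2\|d\|^2$ and $|E(a,d)|\le C_0(\|a\|^2+\|d\|^2)$ for a constant $C_0$.
\end{lemma}
\begin{proof}
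Let $d\ne0$. We have $\nabla^2\lambda(z)\preceq\log(1/\|z\|)I$ for $z\neq0$, and
$\|a+sd\|\ge|s-s_0|\,\|d\|$ for some $s_0\in\R$. Taylor's formula with integral remainder gives
\[
E(a,d)\le\|d\|^2\int_0^1(1-s)\log\frac1{|s-s_0|}\,ds\le2\|d\|^2.
\]
Moreover, $E$ is continuous, and $E(ta,td)=t^2E(a,d)$ for $t>0$ because the terms with $\log t$
cancel. This gives the second bound.
\end{proof}

Until the proof of Theorem~\ref{thm:pot}, fix a set $X$ stratified as in Fact~\ref{f:strat}.

\begin{lemma}\label{lem:tuple}
For every $s$ there is $C$ such that any $p_1,\dots,p_s\in X$ admit vectors $v_i\in T_{p_i}$ with
\[
\|v_i-v_l-\Lambda(p_i-p_l)\|\le C\|p_i-p_l\|\qquad\text{for all }i,l.
\]
\end{lemma}
\begin{proof}
The point $p=(p_1,\dots,p_s)$ lies in one of finitely many products
$S=S^{j_1}\times\dots\times S^{j_s}$. Apply Fact~\ref{f:res} to the closure of $S$, with
$\mathcal G$ consisting of the coordinates of all differences $p_i-p_l$. Write $p=\pi(u)$, and put
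$u_i(t):=\operatorname{sign}(u_i)|u_i|^{1-t}$. Since $S$ is open in its closure, $\pi(u(t))\in S$
for small $|t|$. Let $v=(v_1,\dots,v_s)$ be the velocity of this curve at $t=0$. Then
$v_i\in T_{p_i}$.

Let $g\in\mathcal G$ and $g\circ\pi=u^\alpha a(u)$, with $a$ nowhere zero. The quantities $u'(0)$,
$\log|a|$, and $\nabla a/a$ are bounded on the cube. Hence
\[
g(v)=\Lambda(u^\alpha)a(u)+u^\alpha\nabla a(u)^Tu'(0)=\Lambda(g(p))+O(|g(p)|).
\]
The same is trivially true if $g\circ\pi\equiv0$. Finally, each coordinate $z_\iota$ of a vector $z$
satisfies $|z_\iota|\log(\|z\|/|z_\iota|)\le\|z\|$. So applying $\Lambda$ coordinatewise to $z$ gives
$\Lambda(z)+O(\|z\|)$.
\end{proof}

Next, we attach to each point a family of admissible vectors that can be transported to any other
point.

\begin{lemma}\label{lem:adm}
There are a constant $C_1$ and compact sets $A_B(x)\subset T_x$, for $x\in X$ and $B\ge0$, which
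increase with $B$, are bounded uniformly in $x$ for each $B$, equal $\{0\}$ for $x\in X^0$, and have
the following properties.
\begin{enumerate}
\item If $x\notin X^0$, $u\in A_B(x)$, $w\in T_x$, and $\|w\|\le B'h(x)$, then
$u+w\in A_{B+C_1B'}(x)$.
\item If $u\in A_B(y)$ and $x\in X$, then some $u'\in A_{B+C_1}(x)$ satisfies
$\|u+\Lambda(x-y)-u'\|\le(B+C_1)\|x-y\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $w\in T_x$, let $|w|_x$ be the least Lipschitz constant of a stratified $\zeta$ with
$\zeta(x)=w$. Stratified fields vanish at $0\in X^0$. So the minimum is attained by the
Arzel\`a--Ascoli theorem, and $|\cdot|_x$ is a norm with $\|w\|\le|w|_x\operatorname{diam}X$. By
Fact~\ref{f:strat},
\begin{equation}\label{eq:norm}
|w|_x\le C\|w\|/h(x)\qquad(x\notin X^0).
\end{equation}

For each $x$, fix a \emph{chain} $x=p_0,p_1,\dots,p_s\in X^0$ as follows: if $p_i\in S^j$ with
$j\ge1$, then $p_{i+1}$ is a point of $X^{j-1}$ nearest to $p_i$. Thus $s\le N$ and
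$\|p_i-p_{i+1}\|=h(p_i)$. For vectors $w_i\in T_{p_i}$, we claim that
\begin{equation}\label{eq:chain}
\|w_i-w_{i+1}\|\le Mh(p_i)\ \text{ for all }i<s\quad\Longrightarrow\quad|w_0|_x\le CM.
\end{equation}
Indeed, if $\zeta$ realizes $|w_{i+1}|_{p_{i+1}}$, then
$\|w_i-\zeta(p_i)\|\le(M+\Lip\zeta)h(p_i)$. By \eqref{eq:norm},
$|w_i|_{p_i}\le\Lip\zeta+C(M+\Lip\zeta)$. Since $w_s=0$, backward induction proves \eqref{eq:chain}.

Apply Lemma~\ref{lem:tuple} to the chain of $x$, and let $V(x)$ be the vector obtained at $x$. The
vector at $p_s$ is zero, so $V$ is bounded. Define
\[
A_B(x):=\{u\in T_x:|u-V(x)|_x\le B\}.
\]
Assertion (a) follows from \eqref{eq:norm}, and only (b) remains to be shown.

Apply Lemma~\ref{lem:tuple} to the chains of $x$ and $y$ together, and let $v_x,v_y$ be the vectors
obtained at $x,y$. Along the chain of $x$, subtract from the new vectors those that defined $V(x)$.
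The terms $\Lambda(p_i-p_{i+1})$ cancel, so \eqref{eq:chain} gives $|v_x-V(x)|_x\le C$. Likewise
$|v_y-V(y)|_y\le C$. Hence there is a stratified $\zeta$ with $\zeta(y)=u-v_y$ and
$\Lip\zeta\le B+C$. The vector $u':=v_x+\zeta(x)$ lies in $A_{B+2C}(x)$, and
\[
\|u+\Lambda(x-y)-u'\|\le\|v_y+\Lambda(x-y)-v_x\|+\|\zeta(y)-\zeta(x)\|\le(B+2C)\|x-y\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flat}
Let $Z\subseteq S^j$ be quasiconvex, with $j\ge1$. There is $C$ such that
$|\nu^T(z-x)|\le C\|\nu\|\,\|z-x\|^2/h(x)$ for all $x,z\in Z$ and $\nu\perp T_x$.
\end{lemma}
\begin{proof}
Let $M$ be the quasiconvexity constant. The bound is trivial if $M\|z-x\|>h(x)/2$. Otherwise, join
$x$ to $z$ by a unit-speed arc $\gamma$ in $Z$ of length at most $M\|z-x\|$. Along it,
$h\ge h(x)/2$. For almost every $t$, there is a stratified $\zeta$ with
$\zeta(\gamma(t))=\gamma'(t)$ and $\Lip\zeta\le C/h(x)$. Since $\nu^T\zeta(x)=0$, we get
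$|\nu^T\gamma'(t)|\le CM\|\nu\|\,\|z-x\|/h(x)$. Integration in $t$ gives the result.
\end{proof}

We now construct the potential on $X$, one quasiconvex piece at a time. Each extension is an infimum
of upper models, as in the McShane-type formulas of \cite{ALM}.

\begin{proposition}\label{pro:X}
There are constants $B,K$, a bounded function $\Phi:X\to\R$ vanishing on $X^0$, and vectors
$U(x)\in A_B(x)$ such that
\begin{equation}\label{eq:semi}
\Phi(z)\le\Phi(x)+U(x)^T(z-x)+\lambda(z-x)+K\|z-x\|^2\qquad\text{for all }x,z\in X.
\end{equation}
\end{proposition}
\begin{proof}
On $X^0$, take $\Phi=0$, $U=0$, and $K$ large. Split each $S^j$, $j\ge1$, by Fact~\ref{f:qc}, and
add the pieces in order of increasing $j$. It suffices to show the following: if the assertion holds
on a set $Y\supseteq X^{j-1}$ with constants $B,K$, and $Z\subseteq S^j\setminus Y$ is quasiconvex,
then $\Phi$ and $U$ extend to $Y\cup Z$ with larger constants. Put $B_1:=B+C_1$. For $K'\ge K+1$,
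define
\begin{align*}
P_y(z)&:=\Phi(y)+U(y)^T(z-y)+\lambda(z-y)+K'\|z-y\|^2&&(y\in Y),\\
\Phi(x)&:=\inf_{y\in Y}P_y(x)&&(x\in Z).
\end{align*}
The extended function is bounded. Fix $x\in Z$ and write $h=h(x)$.

\emph{Step 1: only points $y$ with $\|x-y\|\le2h$ matter.}
Let $y_0\in X^{j-1}$ be nearest to $x$, and put $d:=x-y_0$. Then $\|d\|=h$ and $d\perp T_{y_0}$. Let
$y\in Y$ with $R:=\|x-y\|>2h$, and put $a:=y_0-y$, so that $\|a\|\le2R$. By
Lemma~\ref{lem:adm}(b), the vector $U(y)+\Lambda(a)$ is within $B_1\|a\|$ of $T_{y_0}$. Using
\eqref{eq:semi} on $Y$ and Lemma~\ref{lem:lam}, we obtain
\begin{align*}
P_y(x)&=\big[\Phi(y)+U(y)^Ta+\lambda(a)\big]+\big(U(y)+\Lambda(a)\big)^Td+\lambda(d)+E(a,d)+K'R^2\\
&\ge\Phi(y_0)+\lambda(d)+(K'-4K-B_1-5C_0)R^2.
\end{align*}
On the other hand, $P_{y_0}(x)=\Phi(y_0)+\lambda(d)+K'h^2$ and $h^2<R^2/4$. We fix $K'$ with
$\frac34K'\ge4K+B_1+5C_0$. Then $P_y(x)\ge P_{y_0}(x)$.

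\emph{Step 2: definition of $U(x)$.}
Take a minimizing sequence $y_i\in Y\cap\B(x,2h)$ along which $y_i$, $\Phi(y_i)$, and $U(y_i)$
converge. Let $y$ and $u$ be the limits of $y_i$ and $U(y_i)$, and let $P$ be the pointwise limit of
$P_{y_i}$. Then
\begin{equation}\label{eq:P}
P(x)=\Phi(x),\qquad\Phi(z)\le P(z)\ \ (z\in Z),\qquad\Phi(z)\le P(z)-\|z-y\|^2\ \ (z\in Y),
\end{equation}
where the last inequality uses $K'\ge K+1$. Put $p:=\nabla P(x)=u+\Lambda(x-y)+2K'(x-y)$ and
$B_2:=B_1+2K'$. Lemma~\ref{lem:adm}(b) and the compactness of $A_{B_1}(x)$ give $u'\in A_{B_1}(x)$
with $\|p-u'\|\le B_2\|x-y\|$. Let $U(x)$ be the orthogonal projection of $p$ onto $T_x$, and put
$\nu:=p-U(x)$. Then
\begin{equation}\label{eq:nu}
\max\{\|\nu\|,\|U(x)-u'\|\}\le B_2\|x-y\|\le2B_2h.
\end{equation}
By Lemma~\ref{lem:adm}(a), $U(x)\in A_{B_1+2C_1B_2}(x)$.

\emph{Step 3: verification of \eqref{eq:semi}.}
For a base point in $Y$ and $z\in Z$, the inequality holds with constant $K'$ by the definition of
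$\Phi(z)$. For the base point $x\in Z$, Lemma~\ref{lem:lam} gives
\[
P(z)\le\Phi(x)+U(x)^T(z-x)+\lambda(z-x)+(K'+2)\|z-x\|^2+\nu^T(z-x).
\]
If $z\in Z$, then $\nu^T(z-x)\le C\|z-x\|^2$ by \eqref{eq:nu} and Lemma~\ref{lem:flat}. If $z\in Y$,
then \eqref{eq:nu} gives
\[
\nu^T(z-x)\le B_2\big(\|z-y\|+\|z-x\|\big)\|z-x\|\le\|z-y\|^2+\big(B_2+\tfrac14B_2^2\big)\|z-x\|^2.
\]
In both cases, \eqref{eq:P} yields \eqref{eq:semi} with a constant independent of $x$ and $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
For small $r$, let $X_1:=\B(0,r)\times\{0\}\subset\R^{m+n}$ and let $X_2$ be the graph of $F$ over
$\B(0,r)$. Stratify $X:=X_1\cup X_2$ with the given subsets $X_1,X_2,\{0\}$, and apply
Proposition~\ref{pro:X}. At points of $X_1$, the tangent spaces lie in $\R^m\times\{0\}$. We may
therefore regard the restrictions of $\Phi$ and $U$ to $X_1$ as mappings on $\B(0,r)$ with values in
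$\R$ and $\R^m$. Assertion (b) is then \eqref{eq:semi}.

Lemma~\ref{lem:adm}(b), applied from $(x,0)$ to the origin, gives $\|U(x)-\Lambda(x)\|\le C\|x\|$. In
particular, $U(x)^Tx\ge2\lambda(x)-C\|x\|^2$. Using \eqref{eq:semi} for the points $0$ and $x$ in
both orders, we obtain (a).

Finally, apply Lemma~\ref{lem:adm}(b) from $(x,0)$ to $(x,F(x))$. It gives a vector $(v,w)$, tangent
to a submanifold of the graph at $(x,F(x))$, with
$\|(U(x),\Lambda(F(x)))-(v,w)\|\le C\|F(x)\|$. Tangency implies $w=J(x)v$, and (c) follows after
enlarging $K$.
\end{proof}

\section{Local convergence of the inexact Levenberg--Marquardt method}\label{sec:loc}

As in \cite{SRA}, we solve \eqref{eq:LM} by LSQR \cite{PS}. In exact arithmetic, its iterates are
those of the conjugate gradient method for \eqref{eq:LM} started at $d^0=0$. We call any iterate
$d^j$ with $j\ge1$ an \emph{LSQR direction}. The exact solution is one of them. By
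Theorem~\ref{thm:pot}(c), $\nabla\psi(x)^TU(x)>0$ for $x\notin\Omega$ near $x^*$, so the right-hand
side of \eqref{eq:LM} does not vanish there.

\begin{algorithm}[ht]
\caption{Inexact LM method with full steps}\label{alg:1}
\DontPrintSemicolon
\KwIn{$x_0\in\R^m$, $\kappa\in(0,\frac14]$, $\mu_{\max}>0$; set $k:=0$.}
\While{$F(x_k)\ne0$}{
Choose $\mu_k\in(0,\mu_{\max}]$ and an LSQR direction $d_k$ that satisfy \eqref{eq:safe}\;
$x_{k+1}:=x_k+d_k$, $k:=k+1$\;
}
\end{algorithm}

The only requirement in Algorithm~\ref{alg:1} is
\begin{equation}\label{eq:safe}
\mu_k\ge\kappa\|F(x_k)\|\qquad\text{or}\qquad\phi_k(d_k)\ge\kappa\|F(x_k)\|^2.
\end{equation}
The second alternative includes Hanke's discrepancy rule \cite{Han1}. When discussing a single step,
we drop the index $k$ and write
\[
F=F(x),\qquad J=J(x),\qquad f:=\|F\|,\qquad\ell:=\log(1/f).
\]
The next lemma adapts to $\mu>0$ the properties of conjugate gradients used in \cite{Han2}.

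\begin{lemma}\label{lem:cg}
Every LSQR direction can be written as $d=-J^Ty$, where, for some $q\ge(\|J\|^2+\mu)^{-1}$,
\begin{equation}\label{eq:cg}
\|y\|\le qf,\qquad F^Ty\ge q\,\phi(d),\qquad F^Ty\ge\|d\|^2+\mu\|y\|^2.
\end{equation}
For the exact solution of \eqref{eq:LM}, one can take $q=1/\mu$.
\end{lemma}
\begin{proof}
For the exact solution, take $y=(JJ^T+\mu I)^{-1}F$. Then $F+Jd=\mu y$ and
$F^Ty=\|d\|^2+\mu\|y\|^2=\phi(d)/\mu$.

In general, put $H:=J^TJ+\mu I$ and $r^j:=Hd^j+J^TF$, and let
$\mathcal K_j\subseteq\operatorname{range}J^T$ be the $j$th Krylov space. We use the standard facts
that $d^j\in\mathcal K_j$, $r^j\perp\mathcal K_j$, $\phi(d^j)\le f^2$, and
\[
d^j=-\sum_{i<j}\gamma_{ji}r^i,\qquad\gamma_{ji}>0,\qquad\gamma_{j0}\ge1/\|H\|.
\]
Thus $r^j=R_j(H)r^0$, where $R_j(t)=1-t\sum_{i<j}\gamma_{ji}R_i(t)$. The zeros of $R_j$ are the Ritz
values of $H$ on $\mathcal K_j$. They exceed $\mu$, so $\rho_j:=R_j(\mu)>0$. Define recursively
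\[
y^j:=\sum_{i<j}\gamma_{ji}e^i,\qquad e^j:=F+Jd^j-\mu y^j,\qquad q_j:=\sum_{i<j}\gamma_{ji}\rho_i.
\]
Then $\rho_j=1-\mu q_j$, and $q_j\ge\gamma_{j0}$ for $j\geq1$. By induction, $d^j=-J^Ty^j$ and
$r^j=J^Te^j$, and both $y^j-q_jF$ and $e^j-\rho_jF$ lie in $J\mathcal K_j$. Since
$e^j\perp J\mathcal K_j$,
\[
\|e^j\|^2=\rho_jF^Te^j=\rho_j(F+Jd^j)^Te^j.
\]
Hence $\|e^j\|\le\rho_j\phi(d^j)^{1/2}\le\rho_jf$ and $0\le F^Te^j\le\rho_j\phi(d^j)$. The first of
these bounds gives $\|y^j\|\le q_jf$. Next, $r^j\perp d^j$ implies $\phi(d^j)=F^T(F+Jd^j)$, so that
\[
\mu F^Ty^j=\phi(d^j)-F^Te^j\ge(1-\rho_j)\phi(d^j)=\mu q_j\phi(d^j).
\]
Finally, $F^Ty^j-\|d^j\|^2=(F+Jd^j)^Ty^j=\mu\|y^j\|^2+q_jF^Te^j\ge\mu\|y^j\|^2$.
\end{proof}

With $\chi(s):=s\log(1/s)$ and $\chi(0):=0$, our Lyapunov function is
\[
W(x):=\Phi(x)+\frac1{4L}\chi(\|F(x)\|).
\]
Theorem~\ref{thm:pot}(a) and $f\le L_F\|x\|$ show that, for small $x$,
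\begin{equation}\label{eq:W}
\|x\|^2\le\tfrac18\chi(\|x\|^2)\le W(x)\le\|x\|^{3/4},\qquad
W(x)\le2\ell\,(\|x\|^2+f)\quad\text{if }f>0.
\end{equation}

\begin{proposition}\label{pro:step}
Let Assumption~\ref{as:1} hold with $x^*=0$, and fix $\kappa\in(0,\frac14]$. There is $c>0$ such
that, for all sufficiently small $x\notin\Omega$, every LSQR direction satisfying \eqref{eq:safe}
obeys
\begin{equation}\label{eq:step}
\|d\|\le\max\big\{\|U(x)\|,\sqrt{f/\kappa}\big\},\qquad
W(x+d)\le W(x)-c\,\ell\,\big(\|d\|^2+\min\{f,qf^2\}\big),
\end{equation}
where $q$ is given by Lemma~\ref{lem:cg}.
\end{proposition}
\begin{proof}
Put $D:=F^Ty\ge\|d\|^2$, and note that $\ell\to\infty$ as $x\to0$. By Theorem~\ref{thm:pot}(c),
\begin{equation}\label{eq:Ud}
U(x)^Td=-(JU(x))^Ty\le-\ell D+Kf\|y\|.
\end{equation}
We distinguish two cases: (i) $\phi(d)\ge\kappa f^2$; (ii) $\phi(d)<\kappa f^2$.

In Case (i), \eqref{eq:cg} gives $f\|y\|\le qf^2\le D/\kappa$. For large $\ell$, \eqref{eq:Ud} then
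implies $-U(x)^Td\ge\|d\|^2$, so $\|d\|\le\|U(x)\|$. In Case (ii), we have $\mu\ge\kappa f$.
Therefore $\|d\|^2\le f^2/\mu\le f/\kappa$, and $f\|y\|\le f\sqrt{D/\mu}\le f+D/\kappa$. This proves
the bound on $\|d\|$. In particular, $d\to0$ uniformly as $x\to0$, and Theorem~\ref{thm:pot}(b)
applies.

Since $\log(1/\|d\|)\le\ell+f/\|d\|$ and $\|d\|\le L_F\|y\|$, we have
$\lambda(d)\le\frac12\ell D+\frac12L_Ff\|y\|+\frac14D$. With \eqref{eq:Ud}, this gives
\[
\Phi(x+d)-\Phi(x)\le-\tfrac12\ell D+C(f\|y\|+D).
\]
Moreover, $f_+:=\|F(x+d)\|\le\phi(d)^{1/2}+\frac L2D$, and
$\chi(f_+)\le\chi(f)+(\ell-1)(f_+-f)$ by concavity. Hence
\[
W(x+d)-W(x)\le-\tfrac38\ell D-\frac{\ell-1}{4L}\big(f-\phi(d)^{1/2}\big)+C(f\|y\|+D).
\]
Let $\ell$ be large. In Case (i), the right-hand side is at most $-\frac14\ell D$, and
$D\ge\max\{\|d\|^2,\kappa qf^2\}$. In Case (ii), $\phi(d)^{1/2}\le f/2$, so the right-hand side is at
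most $-\frac14\ell D-\ell f/(16L)$. Both bounds imply \eqref{eq:step}.
\end{proof}

\begin{theorem}[Local convergence at every zero]\label{thm:main}
Let Assumption~\ref{as:1} hold, and fix $\kappa$ and $\mu_{\max}$. For every $r_1>0$ there is $r_0>0$
such that every sequence generated by Algorithm~\ref{alg:1} from $x_0\in\B(x^*,r_0)$ stays in
$\B(x^*,r_1)$ and terminates at, or converges to, a point of $\Omega$.

In particular, for any $c_*>0$, the LM iteration with arbitrary LSQR directions and
\[
c_*\,\mucr(x_k)\le\mu_k\le\mu_{\max}
\]
is locally convergent at $x^*$.
\end{theorem}
\begin{proof}
Decrease $r_1$ so that $\B(0,r_1)$ lies in the neighborhood of Assumption~\ref{as:1},
\eqref{eq:step} holds on this ball, and \eqref{eq:W} holds on it and at all points reached from it in
one step. Choose $r_0\le r_1$ with $W\le r_1^2$ on $\B(0,r_0)$. By induction,
\[
\|x_{k+1}\|^2\le W(x_{k+1})\le W(x_k)\le r_1^2.
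\]
This proves that the sequence stays in $\B(0,r_1)$.

Suppose that the sequence is infinite. Since $q\ge(L_F^2+\mu_{\max})^{-1}$ at every step, summing
\eqref{eq:step} gives $F(x_k)\to0$. Let $\bar x$ be a cluster point. Then $\bar x\in\Omega$, and
Assumption~\ref{as:1} holds at $\bar x$. Apply the first paragraph at $\bar x$, with the potential
belonging to $\bar x$. It shows that, for any ball around $\bar x$, the sequence remains in that ball
once it comes close enough to $\bar x$. Hence $x_k\to\bar x$.

For the last assertion, we check \eqref{eq:safe} with $\kappa=\min\{\frac14,\frac{c_*}{1+c_*}\}$. If
$\mucr(x)=f$, the first alternative holds. Otherwise $\mu\ge c_*\|J^TF\|^2/f^2$, and the
Cauchy--Schwarz inequality gives
\[
\phi(d)\ge\min\phi=\mu F^T(JJ^T+\mu I)^{-1}F\ge\frac{\mu f^4}{\|J^TF\|^2+\mu f^2}
\ge\frac{c_*}{1+c_*}f^2.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:res}
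The Krylov structure of the directions matters. In \cite{SRA}, any $d_k$ is allowed whose residual
$r_k$ in \eqref{eq:LM} satisfies $\|r_k\|\le\tau\mu_k\|d_k\|$. Theorem~\ref{thm:main} does not need
this test, and the test alone does not suffice for any $\tau>0$. Let $F(t,z)=2(t^4+z^2)$ and
$\mu=|F|$. At a point with $t>0$ and $t^4=7z^2$, the direction $d=(0,-2z)$ has residual
$(64t^3z^2,0)$, whose norm is $2\sqrt7\,t\,\mu\|d\|$. So the test admits the cycles
$(t,z)\leftrightarrow(t,-z)$ arbitrarily close to the unique zero.
\end{remark}

\section{Sharpness of the regularization threshold}\label{sec:sharp}

We now show that no power of $\mucr$ larger than the first is sufficient. Note that
$\mucr\le\max\{\|F\|,\|J\|^2\}$. The next theorem allows any rule for $\mu_k$ below the stated bound,
including the Gauss--Newton choice $\mu_k=0$.

\begin{theorem}[Failure below the threshold]\label{thm:sharp}
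Let $\varepsilon,M>0$. There are a polynomial mapping $F:\R^3\to\R^4$ with $F(0)=0$ and
\[
\dist(x,\Omega)\le\|F(x)\|^{1/2}\qquad\text{for all }x\in\R^3,
\]
and a bounded open set $O$ whose closure contains $0$, with the following property. If $x_0\in O$ and
\eqref{eq:LM} is solved exactly with any parameters
\begin{equation}\label{eq:small}
0\le\mu_k\le M\max\{\|F(x_k)\|,\|J(x_k)\|^2\}^{1+\varepsilon},
\end{equation}
then the sequence $\{x_k\}$ is well defined, stays in $O$, does not converge, and satisfies
$\inf_k\|F(x_k)\|>0$. Moreover, $\|F\|\le1$ and $\|J\|\le1$ on $O$.
\end{theorem}
\begin{proof}
Fix an integer $b\ge4/\varepsilon$. A small $\bar t>0$ will be chosen later. For
$x=(t,z)\in\R\times\R^2$, put $Q(z):=z_1^2+3z_2^2$ and $\vartheta(t):=t^2/2-t^3/(3\bar t)$, and define
\begin{equation}\label{eq:ex}
F(t,z):=\Big(Q(z),\ \ tQ(z),\ \ t^3(4z_2^2-5t^bz_2)+\vartheta(t)Q(z),\ \ t^{b+3}z_1\Big).
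\end{equation}
The zero set is the $t$-axis, and $\|z\|^2\le Q(z)\le\|F(t,z)\|$. This proves the error bound. We
shall see that $s:=z/t^b$ oscillates stably, while the term $\vartheta Q$ pushes $t$ away from $0$.
With $g(s):=(4s_2^2-5s_2,\ s_1)$, the last two components of $F$ are
$t^{2b+3}g(s)+(\vartheta(t)Q(z),0)$.

\emph{Step 1: the limiting map.}
Put
\[
v(s):=(3s_2,-s_1),\qquad l(s):=(-5s_2,s_1),\qquad w(s):=g'(s)v(s)=\big(-s_1(8s_2-5),\,3s_2\big).
\]
The solutions of $Q(s)+\nabla Q(s)^Tp=0$ are $p=-\frac12(s+\sigma v(s))$ with $\sigma\in\R$. For
them, $g(s)+g'(s)p=\frac12(l(s)-\sigma w(s))$. The norm of this vector is least at
\[
\sigma(s):=\frac{l(s)^Tw(s)}{\|w(s)\|^2}=\frac{s_1s_2(40s_2-22)}{s_1^2(8s_2-5)^2+9s_2^2}.
\]
Define $T(s):=\frac12(s-\sigma(s)v(s))$ and $e(s):=\frac12(l(s)-\sigma(s)w(s))$. The map $T$ commutes
with the reflection $\iota(s):=(-s_1,s_2)$, and the first component $e_1$ of $e$ is invariant under
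$\iota$. At $s=(1,1)$, we have
\[
\sigma=1,\qquad\nabla\sigma=(0,-\tfrac49),\qquad T=(-1,1),\qquad e_1=-1,\qquad
(\iota\circ T)'=\begin{pmatrix}-1/2&5/6\\1/2&5/18\end{pmatrix}.
\]
The eigenvalues of this matrix are $(-1\pm\sqrt{46})/9$, and both lie in $(-1,1)$. So, in a suitable
norm, $\iota\circ T$ maps every sufficiently small closed ball $N_+$ around $(1,1)$ into its
interior. With $\mathcal N:=N_+\cup\iota(N_+)$, we get
$T(\mathcal N)\subset\operatorname{int}\mathcal N$, and $T$ exchanges the two balls. We take $N_+$ so
small that $Q\ge1$, $\|w\|\ge1$, $|s_1|\ge\frac12$, and $e_1\le-\frac12$ on $\mathcal N$. Set
\[
O:=\{(t,t^bs):0<t<2\bar t,\ s\in\operatorname{int}\mathcal N\}.
\]

\emph{Step 2: the rescaled subproblem.}
Let $x\in O$. The constants implied below depend on $b$, $\varepsilon$, $M$, and $\mathcal N$, but
not on $\bar t$. We have $\vartheta(t)=O(t^2)$ and $\vartheta'(t)=t(1-t/\bar t)$, with
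$|1-t/\bar t|\le1$. Thus $\|F\|=O(t^{2b})$ and $\|J\|=O(t^b)$, and \eqref{eq:small} gives
$\mu=O(t^{2b+8})$. Parametrize all steps by $(a,\sigma,u)\in\R^3$ through
\[
d=(t^3u,\ t^bp),\qquad p=-\tfrac12\big(s+\sigma v(s)\big)+\frac{t^3a}{2Q(s)}\,s.
\]
The first component of $F+Jd$ is then $t^{2b+3}a$. Computing the other components, we find
\begin{equation}\label{eq:scaled}
\frac{\phi(d)}{t^{4b+6}}=a^2+\big(ta+Q(s)u\big)^2+\|\hat e\|^2+\tilde\mu u^2+\frac{\mu}{t^{2b+6}}\|p\|^2,
\end{equation}
where $\tilde\mu:=\mu t^{-4b}\ge0$ and
\[
\hat e:=g(s)+g'(s)p+(\vartheta(t)a,0)+tu\gamma,\qquad\gamma=\big((1-t/\bar t)Q(s),\,0\big)+O(t).
\]
The term $O(t)$ in $\gamma$ comes from $\partial_t\big[t^{2b+3}g(z/t^b)\big]=O(t^{2b+2})$.

Up to a quadratic polynomial in $(a,\sigma,u)$ with coefficients $O(t)$, the function
\eqref{eq:scaled} equals
\[
a^2+\big(Q(s)^2+\tilde\mu\big)u^2+\tfrac14\|l(s)-\sigma w(s)\|^2.
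\]
Whatever the value of $\tilde\mu$, the latter has Hessian at least $\frac12I$ and minimizer
$(0,\sigma(s),0)$. For small $\bar t$, the minimizer of \eqref{eq:scaled} is therefore unique and
satisfies
\[
a=O(t),\qquad\sigma=\sigma(s)+O(t),\qquad u=O(t),\qquad\hat e=e(s)+O(t).
\]
The next iterate $(t_+,t_+^bs_+)$ has $t_+=t+O(t^4)$ and $s_+=(t/t_+)^b(s+p)=T(s)+O(t)$. For small
$\bar t$, it follows that $|t_+-t|\le t/4$ and that $s_+$ is interior to the other ball of
$\mathcal N$.

\emph{Step 3: the drift of $t$.}
Setting the derivative of \eqref{eq:scaled} in $u$ to zero gives
\[
\big(Q(s)^2+\tilde\mu\big)u=-t\big(Q(s)a+\gamma^T\hat e\big)
=t\big((1-t/\bar t)\,Q(s)\,|e_1(s)|+O(t)\big).
\]
For small $\bar t$, we conclude that $t_+>t$ if $t\le\bar t/2$, and $t_+<t$ if $t\ge3\bar t/2$.
Together with $|t_+-t|\le t/4$, this shows that $O$ is invariant and that
$t_k\ge\underline t:=\min\{t_0,3\bar t/8\}$ for all $k$. Hence $\|F(x_k)\|\ge\underline t^{\,2b}$.
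The coordinate $z_1$ changes sign at every step and has modulus at least $\underline t^{\,b}/2$, so
the sequence does not converge.
\end{proof}

Combining the two theorems gives the exact range of exponents in \eqref{eq:muk}.

\begin{corollary}[Sharp exponents]\label{cor:eta}
Fix $\delta\in(0,\frac12]$, and consider the LM iteration with the parameter \eqref{eq:muk}, either
with exact solves or with arbitrary LSQR directions. It is locally convergent at every zero of every
real analytic mapping that satisfies \eqref{eq:hms} there with order $\delta$
\begin{enumerate}
\item if and only if $\eta\le1$, in the case $\xi_{\min}>0$;
\item if and only if $\eta\le\frac23$, in the case $\xi_k\equiv0$ and $\omega_{\min}>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $f\ge\mucr$ and $\|\nabla\psi\|^{2/3}=f^{2/3}(\|\nabla\psi\|^2/f^2)^{1/3}\ge\mucr$. Near a
zero, $f$ and $\|\nabla\psi\|$ are at most $1$, so sufficiency follows from Theorem~\ref{thm:main}.
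Conversely, $\|\nabla\psi\|\le\max\{f,\|J\|^2\}^{3/2}$. Where $f\le1$ and $\|J\|\le1$, the parameter
therefore satisfies \eqref{eq:small} with $M=\xi_{\max}+\omega_{\max}$, and with
$1+\varepsilon=\eta$ in (a) and $1+\varepsilon=\frac32\eta$ in (b). Theorem~\ref{thm:sharp} gives
necessity, because order $\frac12$ in \eqref{eq:hms} implies every smaller order.
\end{proof}

\section{Convergence rates under H\"older metric subregularity}\label{sec:rate}

The order $\delta$ played no role in Theorem~\ref{thm:main}, but it enters the rates. In this
section, \eqref{eq:LM} is solved exactly and $\mu_k\le M\|F(x_k)\|$ for some $M$. Taking $q=1/\mu_k$
in Proposition~\ref{pro:step}, we obtain
\begin{equation}\label{eq:dec}
W(x_{k+1})\le W(x_k)-c\,\ell_k\big(f_k+\|d_k\|^2\big).
\end{equation}
We consider only infinite sequences, since there is nothing to prove otherwise.

\begin{proposition}\label{pro:rate}
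Let Assumption~\ref{as:1} and \eqref{eq:hms} hold with $\delta\le\frac12$. Let
Algorithm~\ref{alg:1} be run with exact solves and $\mu_k\le M\|F(x_k)\|$, from a point sufficiently
close to $x^*$.
\begin{enumerate}
\item We have $\sum_k\|F(x_k)\|<\infty$, and hence $\min_{i\le k}\dist(x_i,\Omega)=o(k^{-\delta})$.
\item If $x^*$ is isolated in $\Omega$, then $x_k\to x^*$ R-linearly for $\delta=\frac12$, and
$\|x_k-x^*\|=O(k^{-\delta/(1-2\delta)})$ for $\delta<\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof}
Summing \eqref{eq:dec} gives (a). For (b), define $w_k\in(0,1/\mathrm e)$ by $\chi(w_k)=W(x_k)$. By
\eqref{eq:W} and \eqref{eq:hms}, $c\|x_k\|^2\le w_k\le Cf_k^{2\delta}$. Hence
$\ell_kf_k\ge c\,w_k^{1/(2\delta)}\log(1/w_k)$, and \eqref{eq:dec} gives
\[
\chi(w_{k+1})\le\big(w_k-c\,w_k^{1/(2\delta)}\big)\log(1/w_k)\le\chi\big(w_k-c\,w_k^{1/(2\delta)}\big).
\]
Thus $w_{k+1}\le w_k-c\,w_k^{1/(2\delta)}$. This gives linear decay for $\delta=\frac12$, and
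$w_k=O(k^{-2\delta/(1-2\delta)})$ otherwise.
\end{proof}

The example $F(x)=x^N$ shows that (b) is sharp for $\mu_k=\|F(x_k)\|$. To do better, we use the
second alternative in \eqref{eq:safe}. Let $d_k(\mu)$ be the exact solution of \eqref{eq:LM} with
parameter $\mu$, and put $R_k(\mu):=F(x_k)+J(x_k)d_k(\mu)$. Algorithm~\ref{alg:2} keeps the Fan--Yuan
parameter if it predicts that the residual will be halved, and lowers it otherwise.

\begin{algorithm}[ht]
\caption{LM method with a switching parameter}\label{alg:2}
\DontPrintSemicolon
\KwIn{$x_0\in\R^m$; set $k:=0$.}
\While{$f_k:=\|F(x_k)\|>0$}{
\eIf{$\|R_k(f_k)\|\le f_k/2$}{$\mu_k:=f_k$\;}{Find $\mu_k\in(0,f_k)$ with $\|R_k(\mu_k)\|=f_k/4$\;}
$x_{k+1}:=x_k+d_k(\mu_k)$, $k:=k+1$\;
}
\end{algorithm}

The method is well defined near $x^*$. Indeed, $\|R_k(\mu)\|$ is continuous in $\mu$, and its limit
as $\mu\downarrow0$ is $\dist(F,\operatorname{range}J)$, which is at most $Kf/\ell$ by
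Theorem~\ref{thm:pot}(c). It is an instance of Algorithm~\ref{alg:1} with $\kappa=\frac1{16}$, so it
converges locally at every zero. For the linear rate, we need one more condition. Let
$\sigma_1(x)\ge\sigma_2(x)\ge\cdots$ be the singular values of $J(x)$, continued by zeros.

\begin{ass}\label{as:2}
The zero $x^*$ is isolated. With $p:=\operatorname{rank}J(x^*)$, there is $\Gamma\ge1$ such that
$\sigma_{p+1}(x)\|x-x^*\|\le\Gamma\|F(x)\|$ near $x^*$.
\end{ass}

\begin{lemma}\label{lem:as2}
Let Assumption~\ref{as:1} hold at an isolated zero $x^*$. Then Assumption~\ref{as:2} holds in each of
the following cases:
\begin{enumerate}
\item $\dim\ker J(x^*)=1$, with any order $\delta$ in \eqref{eq:hms};
\item \eqref{eq:hms} holds with $\delta=\frac12$;
\item $F$ is analytic and the lowest-order homogeneous part of $F(x^*+\cdot)$ vanishes only at $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Case (a), $p+1=m$. For small $x$, Theorem~\ref{thm:pot} and \eqref{eq:hms} give
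\[
\tfrac12\sigma_m(x)\|x\|\log\frac1{\|x\|}\le\|JU(x)\|\le2\ell f\le\frac4\delta f\log\frac1{\|x\|}.
\]
In Case (b), $\sigma_{p+1}(x)\le L\|x\|$ and $f\ge\beta^2\|x\|^2$. In Case (c), if the homogeneous
part has degree $N$, then $\|J\|\le C\|x\|^{N-1}$ and $f\ge c\|x\|^N$.
\end{proof}

\begin{theorem}[Linear convergence for every order]\label{thm:linear}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. There are $r_0,C>0$ and $\theta\in(0,1)$ such that
Algorithm~\ref{alg:2}, started at any $x_0\in\B(x^*,r_0)$, satisfies $\|x_k-x^*\|\le C\theta^k$ for
all $k$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, we may assume that all iterates are as close to $x^*=0$ as needed. Put
$c_0:=1/(64(1+L)\Gamma^2)$. Call step $k$ \emph{good} if $f_k+\|d_k\|^2\ge c_0\|x_k\|^2$, and
\emph{bad} otherwise. By \eqref{eq:W} and \eqref{eq:dec}, a good step reduces $W$ by a fixed factor,
and no step increases $W$.

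Let $P=P(x)$ be the orthogonal projector onto the orthogonal complement of the first $p$ left
singular vectors of $J(x)$. Near $0$, it is continuous, and the first $p$ singular values are bounded
away from zero. Also, $\|PJ\|=\sigma_{p+1}$. Put $a:=\|PF\|\le f$.

Consider a bad step. Assumption~\ref{as:2} gives $\sigma_{p+1}^2\le\Gamma^2c_0f$. Since
$R(f)=f(JJ^T+fI)^{-1}F$, the singular value decomposition yields
\begin{equation}\label{eq:svd}
\|R(f)-PF\|\le Cf^2+\Gamma^2c_0a,\qquad\|d(f)\|^2\le Cf^2+\Gamma^2c_0a.
\end{equation}
Suppose that $\|R(f)\|>f/2$. Then $a\ge3f/8$ by \eqref{eq:svd}, and the step $d$ actually taken
satisfies
\[
\sigma_{p+1}\|d\|\ge\|PJd\|\ge a-f/4\ge f/8.
\]
So $\|d\|\ge\|x\|/(8\Gamma)$, and the step is good, a contradiction. A bad step therefore uses
$\mu=f$ and has $\|R(f)\|\le f/2$. Write $F_+$, $f_+$, $a_+$ for the values at the next iterate. From
\eqref{eq:svd} and $\|F_+-R(f)\|\le\frac L2\|d\|^2$, we conclude that
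\begin{equation}\label{eq:bad}
a\le0.6f,\qquad\|F_+-PF\|\le C_2f^2+a/20
\end{equation}
at every bad step, with a constant $C_2$.

If $C_2f^2\le a/20$, then $\|F_+-PF\|\le a/10$, and so $\|PF_+\|\ge0.8f_+$. The continuity of $P$
gives $a_+\ge0.7f_+$, and the next step is good by \eqref{eq:bad}. If instead $C_2f^2>a/20$, then
$f_+\le22C_2f^2\le f^{3/2}$.

Let $\delta$ be an order in \eqref{eq:hms}, and fix $j$ with $\delta(3/2)^j\ge2$. Suppose that steps
$k,\dots,k+j$ are all bad. Since $f_k\le\|x_k\|^2$, we obtain
$f_{k+j}\le f_k^{(3/2)^j}\le\|x_k\|^{4/\delta}$. Hence $\|x_{k+j}\|\le\|x_k\|^4/\beta$, and
\eqref{eq:W} gives $W(x_{k+j})\le C\|x_k\|^3\le W(x_k)/2$. So any $j+1$ consecutive steps reduce $W$
by a fixed factor. The assertion follows from $\|x_k\|^2\le W(x_k)$.
\end{proof}

\begin{remark}\label{rem:ratio}
Descent tests are known to slow LM methods in curved valleys; see, e.g., \cite{TS}. In the present
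setting, even the nonmonotone test of the method ILMQR in \cite{SRA} rules out the conclusion of
Theorem~\ref{thm:linear}, whatever parameters are used. Let $F(s,z)=(z-s^2,s^N)$ with $N\ge3$, so that
the corank is one and $\delta=1/N$. Start at $(t,t^2)$ with $t=2\epsilon^{1/N}$.

Under the residual test of Remark~\ref{rem:res}, with $\tau\le1$, the predicted reduction is at least
$\frac12\|J(x_k)d_k\|^2$. The nonmonotone reference values start at $\psi(x_0)$, dominate
$\psi(x_k)$, and decrease by at least a fixed fraction of the predicted reduction. Hence
$\|F(x_k)\|\le t^N$ and $\sum_k\|J(x_k)d_k\|^2\le Ct^{2N}$. The first coordinate $\alpha_k$ of $d_k$
satisfies $\alpha_k^2=\nabla F_1(x_k)^Td_k-F_1(x_{k+1})+F_1(x_k)$, so
$\sum_{i<k}\alpha_i^2\le C\sqrt k\,t^N$. But $\|F(x_k)\|\le\epsilon$ requires
$\sum_{i<k}|\alpha_i|\ge t/2$, and thus $\sum_{i<k}\alpha_i^2\ge t^2/(4k)$. Therefore
$k\ge c\,\epsilon^{-2(1-2\delta)/3}$, while Algorithm~\ref{alg:2} needs $O(\log(1/\epsilon))$ steps
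from every point of a fixed neighborhood of the zero.
\end{remark}

\section{Conclusions}\label{sec:con}

For analytic systems, $\mucr$ is the threshold for local convergence of the LM iteration. Every
positive multiple of it is sufficient, at every zero and for every truncation of LSQR. Every larger
power of it fails on an open set of starting points, already for subregularity of order $\frac12$. In
particular, the three classical parameters, which all converge quadratically under a Lipschitzian
error bound, behave differently at singular zeros: only $\mu_k=\|F(x_k)\|$ is always locally
convergent. The potential behind the proof permits steps that increase the residual, and such steps
give linear convergence at isolated zeros of corank one for every order $\delta$.

The results are local and assume exact arithmetic. The radius of convergence comes from a
stratification and is not explicit. The counterexample is a worst case, and it does not assert that
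small parameters fail on biochemical networks. We do not know whether a choice of $\mu_k$ alone can
give linear convergence at every analytic zero, without Assumption~\ref{as:2}.

\begin{thebibliography}{99}\small
\bibitem{AAFV} M. Ahookhosh, F. J. Arag\'on Artacho, R. M. T. Fleming, and P. T. Vuong. Local convergence of the Levenberg--Marquardt method under H\"older metric subregularity. \emph{Adv. Comput. Math.} 45 (2019).
\bibitem{ALM} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.} 274 (2018).
\bibitem{BM} E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67 (1988).
\bibitem{BL} J. Bochnak and S. \L ojasiewicz. A converse of the Kuiper--Kuo theorem. In \emph{Proc. Liverpool Singularities Symposium I}, Lecture Notes in Math. 192, Springer, 1971.
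\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
\bibitem{DDJ} D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791, 2024.
\bibitem{FY} J. Fan and Y. Yuan. On the quadratic convergence of the Levenberg--Marquardt method without nonsingularity assumption. \emph{Computing} 74 (2005).
\bibitem{Fis} A. Fischer. Local behavior of an iterative framework for generalized equations with nonisolated solutions. \emph{Math. Program.} 94 (2002).
\bibitem{Gri} A. Griewank. Starlike domains of convergence for Newton's method at singularities. \emph{Numer. Math.} 35 (1980).
\bibitem{GO} A. Griewank and M. R. Osborne. Analysis of Newton's method at irregular singularities. \emph{SIAM J. Numer. Anal.} 20 (1983).
\bibitem{Han1} M. Hanke. A regularizing Levenberg--Marquardt scheme, with applications to inverse groundwater filtration problems. \emph{Inverse Problems} 13 (1997).
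\bibitem{Han2} M. Hanke. Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. \emph{Numer. Funct. Anal. Optim.} 18 (1997).
\bibitem{IKS} A. F. Izmailov, A. S. Kurennoy, and M. V. Solodov. Critical solutions of nonlinear equations: local attraction for Newton-type methods. \emph{Math. Program.} 167 (2018).
\bibitem{KKZ} M. Karapetyants, V. Kolmogorov, and J. Zapata. A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329, 2026.
\bibitem{Kur} K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In \emph{Real Algebraic Geometry}, Lecture Notes in Math. 1524, Springer, 1992.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.
\bibitem{LVZ} A. Leykin, J. Verschelde, and A. Zhao. Newton's method with deflation for isolated singularities of polynomial systems. \emph{Theoret. Comput. Sci.} 359 (2006).
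\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.} 243 (1985).
\bibitem{NV} N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 49 (2016).
\bibitem{PS} C. C. Paige and M. A. Saunders. LSQR: An algorithm for sparse linear equations and sparse least squares. \emph{ACM Trans. Math. Software} 8 (1982).
\bibitem{Par88} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier} 38 (1988), 189--213.
\bibitem{Par94} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 27 (1994), 661--696.
\bibitem{SRA} B. Symoens, M. Rahimi, and M. Ahookhosh. Inexact Levenberg--Marquardt methods under H\"older metric subregularity. arXiv:2507.16461, 2025.
\bibitem{TS} M. K. Transtrum and J. P. Sethna. Improvements to the Levenberg--Marquardt algorithm for nonlinear least-squares minimization. arXiv:1201.5885, 2012.
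\bibitem{YF} N. Yamashita and M. Fukushima. On the rate of convergence of the Levenberg--Marquardt method. \emph{Computing Suppl.} 15 (2001).
\end{thebibliography}

\end{document}
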